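# The Exact Range of the Interchangeability Principle in Wasserstein Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yang and Gao showed that duality in Wasserstein distributionally robust optimization is equivalent to an interchangeability principle, which they verified on Suslin spaces. We determine how much further the principle reaches. Consider a complete metric space with a tight nominal distribution that is not discrete. Duality holds for all measurable losses and costs if and only if the density of the space is less than the additivity of Lebesgue measure. Measurable selection has a second threshold, the covering number of the null ideal. Randomized selection survives beyond that threshold exactly when Lebesgue measure extends to all sets. The same conditions govern infinity-Wasserstein duality in every Banach space. On an arbitrary metric space, duality for one such nominal distribution forces duality, with deterministic selections, for every nominal distribution.

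## 1. Introduction

Let $\widehat{\mathbb P}$ be a nominal distribution on a space $\mathcal X$, let $f$ be a loss, and let $\mathcal K_c$ be the Kantorovich cost induced by $c:\mathcal X\times\mathcal X\to[0,\infty]$. We study the robust loss

$$
\mathcal L(\rho):=\sup_{\mathbb P}\big\{\mathbb E_{\mathbb P}[f]:\ \mathcal K_c(\widehat{\mathbb P},\mathbb P)\le\rho\big\}\tag{P}
$$

and its dual representation

$$
\mathcal L(\rho)=\min_{\lambda\ge0}\big\{\lambda\rho+\mathbb E_{\widehat{\mathbb P}}[\Phi_\lambda]\big\},\qquad \Phi_\lambda(\hat x):=\sup_{x\in\mathcal X}\{f(x)-\lambda c(\hat x,x)\}.\tag{D}
$$

Formula (D) was established on Polish spaces in [2, 7]. Zhang, Yang and Gao [19] reduced it, on any probability space, to a measurable projection condition and a weak, randomized form of measurable selection. Every example in which they verify these two conditions satisfies the classical deterministic selection theorem as well. This leaves two questions. On which spaces do the conditions hold? And does randomization ever enlarge that class?

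We answer both for complete metric spaces with a tight, non-discrete nominal distribution. The answer depends only on the *density* $\kappa$, the least cardinality of a dense subset. It involves two cardinals and one axiom:

- $\operatorname{add}(\mathcal N)$ is the least number of Lebesgue null sets whose union is not null.
- $\operatorname{cov}(\mathcal N)$ is the least number of Lebesgue null sets that cover $[0,1]$.
- (Ext) states that Lebesgue measure extends to a countably additive measure on all subsets of $[0,1]$.

**Table 1.** Comparison with existing results, for complete metric spaces.

| Property | Sufficient condition in [19] | Exact condition |
|---|---|---|
| (D) for all measurable $f,c$ | Suslin | $\kappa<\operatorname{add}(\mathcal N)$ |
| Measurable projection | Suslin | $\kappa<\operatorname{add}(\mathcal N)$ |
| Measurable selection | Suslin | $\kappa<\operatorname{cov}(\mathcal N)$ |
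| Weak measurable selection | Suslin | $\kappa<\operatorname{cov}(\mathcal N)$ or (Ext) |
| (D) whenever its integrands are measurable | Suslin | $\kappa<\operatorname{cov}(\mathcal N)$ or (Ext) |
| $\infty$-Wasserstein duality, $\mathcal X$ Banach | Polish | $\kappa<\operatorname{add}(\mathcal N)$ |

Thus general duality fails on $\ell^\infty$, on $L^\infty[0,1]$, and on càdlàg paths with the uniform norm. The failure can be explicit. We give a closed affine subspace of $\ell^\infty$ whose worst-case probability is $1$ according to the dual formula, while the true value is $1$ under (Ext) and $0$ otherwise.

Section 2 proves the main theorem. Section 3 characterizes duality on arbitrary metric spaces. Section 4 gives examples, including two in which randomization matters. Section 5 treats the $\infty$-Wasserstein ball and coanalytic spaces, and Section 6 concludes.

## 2. Model Formulation and Main Result

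The lemmas of this section are proved in Appendix A.

### 2.1. Main Assumptions

**Notations.** We work in ZFC. Lebesgue measure on $[0,1]$ is $m$, and $\mathfrak c$ is the cardinality of the continuum. One has $\aleph_1\le\operatorname{add}(\mathcal N)\le\operatorname{cov}(\mathcal N)\le\mathfrak c$ [1]. The axiom (Ext) contradicts the continuum hypothesis and is equiconsistent with a measurable cardinal [18].

Let $(\mathcal X,\mathscr F,\widehat{\mathbb P})$ be a probability space. The term "$\widehat{\mathbb P}$-measurable" refers to the completion of $\mathscr F$. We write $\Gamma_{\widehat{\mathbb P}}$ for the probabilities on $\mathscr F\otimes\mathscr F$ with first marginal $\widehat{\mathbb P}$, and $\pi$ for the projection of any product onto its first factor.

A pair $(f,c)$ is *admissible* if $f:\mathcal X\to\mathbb R$ is measurable with $\mathbb E_{\widehat{\mathbb P}}[f]>-\infty$, and $c$ is $\mathscr F\otimes\mathscr F$-measurable and vanishes on the diagonal. As in [19], $0\cdot\infty=\infty$. By [19, Theorem 1], an admissible pair satisfies (D) for all $\rho>0$ if and only if, for each $\lambda>0$, the function $\Phi_\lambda$ is $\widehat{\mathbb P}$-measurable and

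$$
\mathbb E_{\widehat{\mathbb P}}[\Phi_\lambda]=\sup_{\gamma\in\Gamma_{\widehat{\mathbb P}}}\mathbb E_{(\widehat X,X)\sim\gamma}\big[f(X)-\lambda c(\widehat X,X)\big].\tag{IP}
$$

We consider five properties of the probability space.

- **(Dual)** For every admissible pair, all $\Phi_\lambda$ are $\widehat{\mathbb P}$-measurable and (D) holds for all $\rho>0$.
- **(NoGap)** (D) holds for all $\rho>0$ and every admissible pair whose $\Phi_\lambda$ are all $\widehat{\mathbb P}$-measurable.
- **(Proj)** $\pi(B)$ is $\widehat{\mathbb P}$-measurable for every $B\in\mathscr F\otimes\mathscr F$.
- **(Sel)** Every $B\in\mathscr F\otimes\mathscr F$ with $\pi(B)=\mathcal X$ contains the graph of a $\widehat{\mathbb P}$-measurable map.
- **(Sel\*)** Every such $B$ has $\gamma(B)=1$ for some $\gamma\in\Gamma_{\widehat{\mathbb P}}$.

**Lemma 1.** *On any probability space the following hold.*

*(I) (Sel) implies (Sel\*), and (Sel\*) implies (NoGap). (Proj) and (NoGap) together imply (Dual).*

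*(II) Let $K\in\mathscr F$, and let $B\subset K\times(\mathcal X\setminus K)$ belong to $\mathscr F\otimes\mathscr F$. Under (Dual), $\pi(B)$ is $\widehat{\mathbb P}$-measurable. Under (NoGap), if $\pi(B)$ is $\widehat{\mathbb P}$-measurable, then $\sup_{\gamma\in\Gamma_{\widehat{\mathbb P}}}\gamma(B)=\widehat{\mathbb P}(\pi(B))$.*

Our standing assumption is the following.

**Assumption 1.** $\mathcal X$ is a metric space of density $\kappa$ with Borel $\sigma$-algebra $\mathscr F$. The distribution $\widehat{\mathbb P}$ is *tight* (carried by a $\sigma$-compact set $S$) and *non-discrete* (not carried by a countable set).

We use three classical facts about standard Borel spaces, a class that includes all $\sigma$-compact metric spaces.

- **(F1)** Every Borel probability is the image of $m$ under a Borel map. If it has no atoms, the map can be chosen to be a Borel isomorphism [11, 17.41].
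- **(F2)** If $g$ is a Borel map and $\mu$ a Borel probability, then $A$ is $g_\#\mu$-measurable if and only if $g^{-1}(A)$ is $\mu$-measurable, and the two sets then have equal measure. This follows from Lusin's theorem.
- **(F3)** A Borel subset of a product has a universally measurable projection, and contains the graph of a universally measurable map defined on that projection [11, 18.1 and 21.10].

By (F1) and (F2), for every tight probability, a union of fewer than $\operatorname{add}(\mathcal N)$ null sets is null. Likewise, a measurable set covered by fewer than $\operatorname{cov}(\mathcal N)$ null sets is null.

**Lemma 2 (Separable reduction).** *Let $S$ be a metric space with a Borel probability. Let $\mathcal X$ be a complete metric space of density at most $\tau$, where $\tau$ is infinite. For every Borel $B\subset S\times\mathcal X$ there is a closed separable $\mathcal X_0\subset\mathcal X$ such that $\pi(B)\setminus\pi(B\cap(S\times\mathcal X_0))$ is covered by $\tau$ null sets.*

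**Lemma 3.** *(I) There is a family of $\operatorname{add}(\mathcal N)$ null $G_\delta$ subsets of $[0,1]^2$ whose union is not Lebesgue measurable.*

*(II) Suppose a set $D$ with $|D|\le\mathfrak c$ carries a nonzero finite measure that is defined on all its subsets and vanishes on points. Then (Ext) holds and $|D|\ge\operatorname{add}(\mathcal N)$.*

### 2.2. Main Result and its Proof

**Theorem 1.** *Let Assumption 1 hold, with $\mathcal X$ complete.*

*(I) Each of (Dual) and (Proj) is equivalent to $\kappa<\operatorname{add}(\mathcal N)$.*

*(II) (Sel) is equivalent to $\kappa<\operatorname{cov}(\mathcal N)$.*

*(III) Each of (NoGap) and (Sel\*) holds if and only if $\kappa<\operatorname{cov}(\mathcal N)$ or (Ext) holds.*

*These conditions remain necessary if $\mathcal X$ is not complete.*

**Remark 1 (Diagonal dominance).** In [19], (Proj) and (Sel\*) are required only of sets that contain $(x,x)$ whenever they contain $(\hat x,x)$. Theorem 1 also holds for those versions. Our counterexamples have the form $B\subset K\times(\mathcal X\setminus K)$, and can be replaced by $B\cup(\mathcal X\setminus K)^2$. ◇

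**Remark 2 (Special cases that always work).** Discrete nominal distributions satisfy all five properties, since they make every subset measurable. The cost $c=d^p$ with $p<\infty$ also causes no difficulty for tight $\widehat{\mathbb P}$ [19, Proposition 2]. Section 5.1 shows that the thresholds do appear for $p=\infty$, and for lower semicontinuous costs. ◇

*Proof of Theorem 1.* **Sufficiency.** Let $B\in\mathscr F\otimes\mathscr F$. Apply Lemma 2 to $B\cap(S\times\mathcal X)$ with $\tau=\max(\kappa,\aleph_0)$, and put $A_0=\pi(B\cap(S\times\mathcal X_0))$. Since $\mathcal X_0$ is Polish, (F3) shows that $A_0$ is $\widehat{\mathbb P}$-measurable and carries a measurable selection from $B$. The remainder $\pi(B)\setminus A_0$ is covered by $\tau$ null sets.

If $\kappa<\operatorname{add}(\mathcal N)$, the remainder is null, which gives (Proj). If $\kappa<\operatorname{cov}(\mathcal N)$ and $\pi(B)=\mathcal X$, the remainder is measurable and hence null. Extending the selection to it by arbitrary choices from $B$ gives (Sel).

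Now let $\bar m$ extend $m$ to all sets, and suppose $\pi(B)=\mathcal X$. Write $\widehat{\mathbb P}=g_\#m$ by (F1), and choose any map $T$ with graph in $B$. The image of $\bar m$ under $t\mapsto(g(t),T(g(t)))$ belongs to $\Gamma_{\widehat{\mathbb P}}$ and gives $B$ mass one. Thus (Ext) implies (Sel\*). Lemma 1(I) supplies the remaining sufficiency statements.

**A coding of null sets.** Completeness is not used from here on. Choose a compact $K$ of positive measure containing no atoms. By (F1), there is a Borel isomorphism $\theta:K\to[0,1]^2$ carrying $\widehat{\mathbb P}(\,\cdot\mid K)$ to Lebesgue measure.

Let $\aleph_1\le\tau\le\kappa$. For each $n$, take a maximal $1/n$-separated subset of $\mathcal X$. The union of these sets is dense and meets $K$ in a countable set. It therefore contains a set $D=\{x_\alpha:\alpha<\tau\}$ of distinct points outside $K$. Every subset of $D$ is $F_\sigma$.

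Given null $G_\delta$ sets $N_\alpha\subset[0,1]^2$ for $\alpha<\tau$, define

$$
B=\bigcup_{\alpha<\tau}\theta^{-1}(N_\alpha)\times\{x_\alpha\}.
$$

Write $N_\alpha=\bigcap_nO_{\alpha,n}$ with $O_{\alpha,n}$ open, and let $(W_k)$ be a countable base of the square. Then

$$
B=\bigcap_n\bigcup_k\ \theta^{-1}(W_k)\times\{x_\alpha:W_k\subset O_{\alpha,n}\}\ \in\ \mathscr F\otimes\mathscr F.
$$

**Necessity in (I).** If $\kappa\ge\operatorname{add}(\mathcal N)$, use the family from Lemma 3(I). Then $\pi(B)$ is not $\widehat{\mathbb P}$-measurable. So (Proj) fails, and (Dual) fails by Lemma 1(II).

**Necessity in (II).** If $\kappa\ge\operatorname{cov}(\mathcal N)$, take $\tau=\operatorname{cov}(\mathcal N)$ and let the $N_\alpha$ cover the square. Then $\pi(B)=K$. Applied to $B\cup(\mathcal X\setminus K)^2$, (Sel) would give a map $T:K\to D$ with null fibers under which every subset of $D$ has a $\widehat{\mathbb P}$-measurable preimage.

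Since $|D|\le\mathfrak c$, we may regard $T$ as a map into $[0,1]$. It agrees almost everywhere with a Borel map, and its law has no atoms. By (F2), every subset of $[0,1]$ is measurable for that law. By (F1), this contradicts the existence of a Lebesgue nonmeasurable set.

**Necessity in (III).** Keep the same $B$, and assume also that (Ext) fails. For $\gamma\in\Gamma_{\widehat{\mathbb P}}$, the measure $A\mapsto\gamma(B\cap(K\times A))$ is defined on all subsets of $D$. It gives $\{x_\alpha\}$ mass at most $\widehat{\mathbb P}(\theta^{-1}(N_\alpha))=0$. Lemma 3(II) forces $\gamma(B)=0$, whereas $\widehat{\mathbb P}(\pi(B))>0$. By Lemma 1, both (NoGap) and (Sel\*) fail. □

We now place the argument among earlier results. Recent treatments of robust duality obtain interchangeability from classical selection theory [5, 12], and we know of no earlier determination of its range. The closest analogue concerns transport with two fixed marginals, where Ramachandran and Rüschendorf [17] relate duality to perfectness of the measures. Here every nominal distribution in Theorem 1 is perfect, and the obstruction is the size of the space available to the adversary. Selection theorems with nonseparable range, such as those in [6, 10], start from a measurable set-valued map, whereas here only its graph is measurable.

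The tools are classical. Lemma 2 adapts Marczewski's envelope argument for the Suslin operation [11, §29], and the use of small additivity to obtain measurability goes back to Martin and Solovay [15]. The two parts of Lemma 3 rest on arguments of Sierpiński and Ulam. The contradiction in part (II) is Bukovský's partition theorem [4]. Lemma 1(I) is essentially contained in [19].

## 3. Discussion on Arbitrary Metric Spaces

Without completeness, density alone no longer decides duality. There is still an exact criterion, and it does not involve the nominal distribution.

**Theorem 2.** *Under Assumption 1, the following are equivalent.*

*(I) (Dual) holds for $\widehat{\mathbb P}$.*

*(II) For every Borel $B\subset[0,1]\times\mathcal X$ there is a $\sigma$-compact $\mathcal X_0\subset\mathcal X$ such that $\pi(B)\setminus\pi(B\cap([0,1]\times\mathcal X_0))$ is Lebesgue null.*

*(III) Every Borel probability on $\mathcal X$ is tight and satisfies (Proj), (Sel) and (Dual).*

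The proof is in Appendix B.

**Remark 3 (The value of randomization).** By Theorem 1, (Sel\*) is strictly weaker than (Sel) on some complete metric space with a tight nominal distribution if and only if (Ext) holds. By Theorem 2, the difference disappears under Assumption 1 as soon as (Proj) is imposed. In that setting, the conditions of [19] are equivalent to the classical ones. ◇

## 4. Examples

**Example 1 (Classical spaces).** The spaces $\ell^\infty$ and $L^\infty[0,1]$, the càdlàg paths with the uniform norm, and the probabilities on $[0,1]$ with the total variation distance are complete and have density $\mathfrak c$. On each, (Dual), (Proj) and (Sel) fail for every tight non-discrete nominal distribution, while (NoGap) is equivalent to (Ext).

Under the continuum hypothesis, all five properties in Theorem 1 are equivalent to separability. Under Martin's axiom with $\mathfrak c>\aleph_1$, one has $\operatorname{add}(\mathcal N)=\mathfrak c$ [15], so all five hold on the non-Suslin space $\ell^2(\omega_1)$. Duality on this Hilbert space is therefore independent of ZFC. ♣

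The next two examples show that outside Assumption 1, the randomized condition of [19] is a real gain in generality.

**Example 2 (A product $\sigma$-algebra).** Take a set $I$ with $|I|>\mathfrak c$ and a nonmeasurable $V\subset(0,1)$. Give $\widetilde{\mathcal X}=[0,2]\times\{0,1\}^I$ the product $\sigma$-algebra, and give

$$
\mathcal X=\{(t,z)\in\widetilde{\mathcal X}:\ z_i=\mathbf 1_V(t-1)\text{ for all but countably many }i\}
$$

the trace $\sigma$-algebra. Let $\widehat{\mathbb P}$ be the image of $m$ under $t\mapsto(t,0)$.

Any $B\in\mathscr F\otimes\mathscr F$ depends only on a countable set $J\subset I$ of coordinates, and $\mathcal X$ maps onto the Polish space $[0,2]\times\{0,1\}^J$. Thus (F3) gives (Proj). If $\pi(B)=\mathcal X$, it also gives a coupling on this quotient that is concentrated on the image of $B$. Pad the coupling with zeros to obtain a measure on $\widetilde{\mathcal X}^2$. Every nonempty measurable subset of $\widetilde{\mathcal X}^2$ meets $\mathcal X^2$, so this measure induces one on $\mathcal X^2$. Hence (Sel\*) and (Dual) hold.

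However, (Sel) fails for $B=\{t=\min(\hat t+1,2)\}$. A measurable selection would send $(t,0)$ to $(t+1,z(t))$ for $t\in[0,1]$, with each $z_i$ Lebesgue measurable. At most $\mathfrak c$ indices $i$ satisfy $z_i(t)\ne\mathbf 1_V(t)$ for some $t$. Any other index gives $z_i=\mathbf 1_V$, a contradiction. ♣

**Example 3 (A nominal distribution that is not tight).** Assume the continuum hypothesis. In Appendix C we construct $\mathcal X\subset[0,1]^2$ of full outer measure, with $\widehat{\mathbb P}$ induced by Lebesgue measure, having two properties:

1. (Proj) and (Sel\*) hold, and every nonempty vertical section of $\mathcal X$ has full outer measure.
2. Every $\widehat{\mathbb P}$-measurable self-map that preserves the first coordinate almost everywhere is the identity almost everywhere.

Let $f(s,t)=\mathbf 1\{t>1/2\}$. Let $c$ be $0$ when the first coordinates agree and $\infty$ otherwise. Duality holds and gives $\mathcal L(\rho)=1$. Yet every transport map of finite cost yields expected loss $1/2$, although $\widehat{\mathbb P}$ has no atoms. ♣

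## 5. Extensions

The results of this section are proved in Appendix D.

### 5.1. Infinity-Wasserstein DRO in Banach Spaces

Let $\mathcal X$ be a Banach space, $\widehat{\mathbb P}$ a tight probability, $f$ a bounded Borel loss, and $\rho>0$. The function $\|\hat x-x\|$ is product measurable on $S\times\mathcal X$ for $\sigma$-compact $S$. So $\mathcal W_\infty(\widehat{\mathbb P},\mathbb P)$, the infimum of its essential supremum over couplings, is well defined. For separable $\mathcal X$, [19, Theorem 2] gives

$$
\sup_{\mathcal W_\infty(\widehat{\mathbb P},\mathbb P)\le\rho}\mathbb E_{\mathbb P}[f]=\mathbb E_{\widehat{\mathbb P}}[\overline\Phi],\qquad\overline\Phi(\hat x):=\sup_{\|x-\hat x\|\le\rho}f(x).\tag{D$_\infty$}
$$

The cost is now dictated by the norm and cannot be tailored to a counterexample. Nevertheless, the thresholds are the same for every norm.

**Theorem 3.** *Let $\mathcal X$ be a real Banach space of density $\kappa$.*

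*(I) The function $\overline\Phi$ is $\widehat{\mathbb P}$-measurable and (D$_\infty$) holds for all $\widehat{\mathbb P},f,\rho$ as above if and only if $\kappa<\operatorname{add}(\mathcal N)$.*

*(II) Formula (D$_\infty$) holds whenever $\overline\Phi$ is $\widehat{\mathbb P}$-measurable if and only if $\kappa<\operatorname{cov}(\mathcal N)$ or (Ext) holds.*

*In each case of failure, $\widehat{\mathbb P}$ can be taken uniform on a circle and $f$ the indicator of a closed set. In case (II), the two sides of (D$_\infty$) are then $0$ and $1$.*

These examples are also instances of (D), with the convex cost equal to $0$ if $\|\hat x-x\|\le1$ and $\infty$ otherwise. So the semicontinuity assumptions of [2] do not move the thresholds.

The proof uses the following form of weak duality, which does not require $\mathbb P$ to be tight.

**Lemma 4.** *Let $\widehat{\mathbb P}$ be tight and $\mathcal W_\infty(\widehat{\mathbb P},\mathbb P)\le\rho$. Let $M$ be Borel, and let $A$ be a $\widehat{\mathbb P}$-measurable set containing almost every point whose closed $\rho$-ball meets $M$. Then $\mathbb P(M)\le\widehat{\mathbb P}(A)$.*

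**Example 4 (Chance constraint).** Identify $\ell^\infty$ with $(\ell^\infty)^3$ under the maximum norm, and put $(\Lambda z)_n=2^{-n}z_n$. Let $\widehat{\mathbb P}$ be the law of $\hat x(\omega)=(\Lambda\omega,\Lambda\omega,0)$, where $\omega$ is uniform on $\{0,1\}^{\mathbb N}$. This law has compact support. Consider the closed affine subspace

$$
F=\{y(z):z\in\ell^\infty\},\qquad y(z)=(\Lambda z+\mathbf 1,\ \Lambda z-\mathbf 1,\ z).
$$

We have $\|y(z)-\hat x(\omega)\|=\max\{1+\|\Lambda(z-\omega)\|,\|z\|\}$, which is at most $1$ exactly when $z=\omega$. For $f=\mathbf 1_F$ and $\rho=1$, the right side of (D$_\infty$) is therefore $1$.

By Lemma 4, a feasible $\mathbb P$ gives no mass to $F\setminus y(\{0,1\}^{\mathbb N})$, nor to any single point $y(\omega)$. The set $y(\{0,1\}^{\mathbb N})$ is $1$-separated, so all its subsets are closed. Lemma 3(II) and Theorem 3(II) now give

$$
\sup_{\mathcal W_\infty(\widehat{\mathbb P},\mathbb P)\le1}\mathbb P(F)=\begin{cases}1&\text{if (Ext) holds},\\0&\text{otherwise.}\end{cases}\qquad\clubsuit
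$$

### 5.2. Coanalytic Spaces

We finally keep separability and drop completeness. A separable metric space is *coanalytic* if its complement in its completion is Suslin. A subset of a Polish space is $\boldsymbol\Sigma^1_2$ if it is the projection of a coanalytic set, and $\boldsymbol\Delta^1_2$ if both it and its complement are $\boldsymbol\Sigma^1_2$.

**Theorem 4.** *Let $\mathcal X$ be the space of everywhere differentiable functions on $[0,1]$ with the uniform norm, and let $\widehat{\mathbb P}$ be any non-discrete Borel probability on it.*

*(I) Each of (Dual) and (Proj) holds if and only if all $\boldsymbol\Sigma^1_2$ sets of reals are Lebesgue measurable.*

*(II) Each of (NoGap), (Sel\*) and (Sel) holds if and only if all $\boldsymbol\Delta^1_2$ sets of reals are Lebesgue measurable.*

*The "if" statements hold on every coanalytic space.*

Both measurability statements are independent of ZFC, and the second does not imply the first [1, 9]. For the role of such statements in iterated suprema and infima, and in robust finance, see [8] and [3].

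## 6. Concluding Remarks

For tight, non-discrete nominal distributions, the interchangeability principle is a property of the metric space alone. It holds exactly when projections can be computed almost everywhere inside a $\sigma$-compact subset, and on complete spaces this is a condition on the density. We do not know whether the continuum hypothesis can be removed from Example 3.

## Appendix A. Auxiliary Results

*Proof of Lemma 1.* (I) A selection $T$ gives the coupling $(\mathrm{Id},T)_\#\widehat{\mathbb P}$, so (Sel) implies (Sel\*).

Assume (Sel\*), and suppose $\Phi_\lambda$ equals a measurable function $\Psi$ outside a null set $Z\in\mathscr F$. The set

$$
\{(\hat x,x):f(x)-\lambda c(\hat x,x)>\min(\Psi(\hat x),n)-1/n\}\ \cup\ (Z\times\mathcal X)
$$

has full projection. So the right side of (IP) is at least $\mathbb E_{\widehat{\mathbb P}}[\min(\Phi_\lambda,n)]-1/n$. Since $\Phi_\lambda\ge f$, monotone convergence gives one inequality in (IP), and the other is immediate. Hence (NoGap) holds.

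Finally, $\{\Phi_\lambda>a\}=\pi(\{f-\lambda c>a\})$, so (Proj) makes every $\Phi_\lambda$ measurable.

(II) We may assume $Y=\mathcal X\setminus K$ is nonempty. The pair $f=\mathbf 1_Y$, $c=\mathbf 1_{(K\times Y)\setminus B}$ is admissible, and

$$
\Phi_\lambda=1-\min(\lambda,1)\,\mathbf 1_{K\setminus\pi(B)}.
$$

This proves the first claim. Every $\gamma\in\Gamma_{\widehat{\mathbb P}}$ satisfies $\mathbb E_\gamma[f(X)]\le\widehat{\mathbb P}(Y)+\gamma(B)+\mathbb E_\gamma[c]$. If $\pi(B)$ is $\widehat{\mathbb P}$-measurable, (D) therefore gives

$$
\widehat{\mathbb P}(Y)+\widehat{\mathbb P}(\pi(B))\le\mathcal L(\rho)\le\widehat{\mathbb P}(Y)+\sup_\gamma\gamma(B)+\rho.
$$

Let $\rho\downarrow0$. The reverse inequality $\gamma(B)\le\widehat{\mathbb P}(\pi(B))$ is clear. □

*Proof of Lemma 2.* In any metric space, each Borel set is the projection of a closed subset of the product with $\mathbb N^{\mathbb N}$. Indeed, such projections include the closed sets and are stable under countable unions and intersections. Put $Y=\mathcal X\times\mathbb N^{\mathbb N}$, with a complete metric, and choose a closed $C\subset S\times Y$ projecting onto $B$.

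Let $\mathcal I$ consist of the subsets of $S$ covered by $\tau$ null sets. It is closed under unions of size $\tau$. Let $\mathcal U$ be a base of nonempty open subsets of $Y$, with $|\mathcal U|\le\tau$ and $Y\in\mathcal U$.

For $U\in\mathcal U$, put $A_U=\pi(C\cap(S\times U))$. Among the Borel sets $H\subset\overline{A_U}$ with $A_U\setminus H\in\mathcal I$, choose one of least measure and call it $H_U$. This is possible because the class is nonempty and closed under countable intersections.

The family $\mathcal V(U,n)=\{V\in\mathcal U:\overline V\subset U,\ \operatorname{diam}V\le1/n\}$ covers $U$. Choose a countable subfamily $\mathcal V_0(U,n)$ that maximizes the measure of $W(U,n)=\bigcup_{V\in\mathcal V_0(U,n)}H_V$. Then $H_V\setminus W(U,n)$ is null for every $V\in\mathcal V(U,n)$, so

$$
A_U\setminus W(U,n)\subset\bigcup_{V\in\mathcal V(U,n)}\big[(A_V\setminus H_V)\cup(H_V\setminus W(U,n))\big]\in\mathcal I.
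$$

Thus $H_U\cap W(U,n)$ competes in the definition of $H_U$. Consequently $H_U\setminus W(U,n)$ is null.

Let $\mathcal U_0$ be the smallest family that contains $Y$ and contains every $\mathcal V_0(U,n)$ whenever it contains $U$. It is countable. Let $N$ be the union of the null sets $H_U\setminus W(U,n)$ over $U\in\mathcal U_0$ and $n\ge1$. Let $Y_0$ be the closure of a countable set meeting every member of $\mathcal U_0$.

For $s\in H_Y\setminus N$, start from $U_0=Y$ and choose successively $U_n\in\mathcal V_0(U_{n-1},n)$ with $s\in H_{U_n}$. By completeness, the sets $\overline{U_n}$ shrink to a point $y$, which lies in $Y_0$. Since $s\in\overline{A_{U_n}}$, there are $(s_n,y_n)\in C$ with $s_n\to s$ and $y_n\in U_n$. Hence $(s,y)\in C$.

Let $\mathcal X_0$ be the closure of the projection of $Y_0$ to $\mathcal X$. The set in the statement is then contained in $(A_Y\setminus H_Y)\cup N\in\mathcal I$. □

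*Proof of Lemma 3.* (I) Put $\tau=\operatorname{add}(\mathcal N)$. Since unions of fewer than $\tau$ null sets are null, we can recursively build an increasing family $(N_\alpha)_{\alpha<\tau}$ of null $G_\delta$ subsets of $[0,1]$ whose union $U$ is not null. If $U$ is nonmeasurable, use the sets $N_\alpha\times[0,1]$.

Otherwise write $[0,1]\setminus N_\alpha=\bigcup_nF_{\alpha,n}$ with $F_{\alpha,n}$ closed. Let $A$ be the union of the null $G_\delta$ sets $N_\alpha\times F_{\alpha,n}$. For $s\in U$, the vertical section of $A$ at $s$ is conull. For $t\in N_\beta$, the horizontal section at $t$ lies in $N_\beta$. If $A$ were measurable, Fubini's theorem would give $A\cap U^2$ both measure $m(U)^2>0$ and measure $0$.

(II) Regard $D$ as a subset of $[0,1]$ and normalize the measure to a probability $\nu$. Its distribution function $G$ is continuous. Hence $G_\#\nu$ is defined on all subsets of $[0,1]$ and extends $m$. It gives $G(D)$ mass one, so $G(D)$ is not null and $|D|\ge\operatorname{add}(\mathcal N)$. □

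## Appendix B. Proof of Theorem 2

Clearly (III) implies (I).

Assume (II). Let $\mu=g_\#m$ be any tight probability, with $g$ Borel and taking values in a $\sigma$-compact set $S'$. Given $B\in\mathscr F\otimes\mathscr F$, apply (II) to $\{(t,x):(g(t),x)\in B\}$. By (F2), $\pi(B)$ differs from $\pi(B\cap(S'\times\mathcal X_0))$ by a $\mu$-null set. Then (F3) gives (Proj) and (Sel) for $\mu$, and Lemma 1 gives (Dual). In particular, (II) implies (I).

It remains to show that (I) implies both (II) and the tightness of all Borel probabilities. Choose a compact $K$ of positive $\widehat{\mathbb P}$-measure without atoms, and put $Y=\mathcal X\setminus K$. By (F1), we identify $(K,\widehat{\mathbb P}(\,\cdot\mid K))$ with $([0,1],m)$ in the first factor of products. Since that factor is separable, Borel subsets of these products are product measurable. Lemma 1(II) thus applies to every Borel subset of $K\times Y$.

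**Tightness.** Let $\nu$ be a Borel probability on $\mathcal X$. Theorem 1 gives $\kappa<\operatorname{add}(\mathcal N)$. By Lemma 3(II), no set of cardinality $\kappa$ carries a probability that is defined on all subsets and vanishes on points. Under this condition, the Marczewski–Sikorski theorem [14] states that $\nu$ is carried by a closed separable set $\mathcal X_1$.

Let $\tilde\nu$ be the image of $\nu$ in the completion of $\mathcal X_1$, and write $\tilde\nu=g_\#m$. The Borel set

$$
\{(t,x)\in[0,1]\times(\mathcal X_1\cap Y):g(t)=x\}
$$

has projection $g^{-1}(\mathcal X_1\cap Y)$, which is measurable by Lemma 1(II). By (F2) and compactness of $\mathcal X_1\cap K$, the set $\mathcal X_1$ is $\tilde\nu$-measurable. It has outer measure one, so it contains a $\sigma$-compact set of measure one. Hence $\nu$ is tight.

**Reduction.** Let $B\subset K\times\mathcal X$ be Borel and put $B'=B\cap(K\times Y)$. Lemma 1(II) gives couplings with $\gamma_n(B')\to\widehat{\mathbb P}(\pi(B'))$. Choose a $\sigma$-compact $\mathcal X_0\supset K$ carrying all their second marginals. By (F3), $\pi(B'\cap(K\times\mathcal X_0))$ is measurable, and its measure is at least $\gamma_n(B')$ for each $n$. It therefore exhausts $\pi(B')$ up to a null set. Since $B\setminus B'\subset K\times\mathcal X_0$, this proves (II). □

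## Appendix C. Proof of Example 3

**Construction.** We first build a variant of a Sierpiński set. It is a set $R\subset[0,1]$, partitioned into $\aleph_1$ pieces of full outer measure, with the following property.

$(\ast)$ For every null $N\subset[0,1]^k$ there is a countable $R'\subset R$ such that $N$ contains no $k$-tuple of distinct points of $R\setminus R'$.

Enumerate the permutation-invariant Borel null subsets of all finite-dimensional cubes as $N_\eta\subset[0,1]^{k_\eta}$, $\eta<\omega_1$. Enumerate as $(\iota_\xi,P_\xi)_{\xi<\omega_1}$ all pairs consisting of a countable ordinal and a Borel subset of $[0,1]$ of positive measure. At stage $\xi$, choose a new point $r_\xi\in P_\xi$ and place it in piece $\iota_\xi$.

We require that whenever $\eta\le\xi_1<\dots<\xi_j=\xi$ and $j\le k_\eta$, the section of $N_\eta$ at $(r_{\xi_1},\dots,r_{\xi_j})$ is null. For $j=k_\eta$, this means that the tuple avoids $N_\eta$. By induction and Fubini's theorem, these countably many requirements exclude only a null set of choices. This gives $(\ast)$.

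Relabel the pieces as $R_*$ and $(R_s)_{s\in R_*}$, and put $\mathcal X=\{(s,t):s\in R_*,\ t\in R_s\}$. By Fubini's theorem, $\mathcal X$ has full outer measure. Call $R'\subset R$ *saturated* if $s\in R'$ whenever $R'$ meets $R_s$.

**(Proj).** Let $B=\overline B\cap\mathcal X^2$ with $\overline B$ Borel in $[0,1]^4$. For $x=(s,t)$, consider the kernels

$$
k(x,\cdot)=\delta_x,\qquad\delta_s\otimes m,\qquad m^2,\qquad\delta_{s'}\otimes m\ \ (s'\in R_*),\qquad\delta_y\ \ (y\in\mathcal X).
$$

For each kernel, the set $G_k=\{x:k(x,\overline B_x)>0\}$ is Borel. The set $\{(x,y)\in\overline B:x\notin G_k\}$ is null for $m^2\otimes k$. Expressed in the two, three or four free coordinates of that measure, it is a Lebesgue null set $N_k$.

By a countable closing-off, choose a countable saturated $R'$ that witnesses $(\ast)$ for $N_k$ whenever all parameters of $k$ lie in $R'$. List these kernels, including the first three, as $k_1,k_2,\dots$, and put $G=\bigcup_iG_{k_i}$.

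If $x\in\mathcal X$, then $\mathcal X$ has full outer measure for each $k_i(x,\cdot)$. Hence $G\cap\mathcal X\subset\pi(B)$.

Conversely, let $(x,y)\in B$ with $x=(s,t)$, $y=(s',t')$ and $s\notin R'$. The last condition excludes only a null set of $x$, and it implies $t\notin R'$. Select a listed kernel as follows.

- If $t'=t$, then $y=x$. Use $\delta_x$.
- If $t'\in R'$, then $s'\in R'$. Use $\delta_y$.
- Otherwise use $\delta_s\otimes m$ if $s'=s$, use $\delta_{s'}\otimes m$ if $s'\in R'$, and use $m^2$ in the remaining case.

In each case the free coordinates are distinct points of $R\setminus R'$. They avoid $N_k$, so $x\in G$. This proves (Proj).

**(Sel\*).** If $\pi(B)=\mathcal X$, then $m^2(G)=1$. Draw $x$ from $m^2$, and then draw $y$ from $\sum_i2^{-i}k_i(x,\cdot)$ conditioned on $\overline B_x$. A Borel set of positive probability has a section of positive conditional probability at some $x\in\mathcal X$, and that section meets $\mathcal X$. So $\mathcal X^2$ has outer probability one. The induced measure lies in $\Gamma_{\widehat{\mathbb P}}$ and gives $B$ mass one.

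**Maps.** A measurable map preserving the first coordinate almost everywhere agrees almost everywhere with $(s,t)\mapsto(s,u(s,t))$ for a Borel function $u$. The graph of $u$ is null in $[0,1]^3$. Take a countable saturated $R'$ witnessing $(\ast)$ for it. For almost every $(s,t)\in\mathcal X$, we have $s\notin R'$ and $t,u(s,t)\in R_s\setminus R'$. These three numbers cannot be distinct, so $u(s,t)=t$. □

## Appendix D. Proofs for Section 5

*Proof of Lemma 4.* Enlarge $A$ by a null set so that it contains every point whose closed $\rho$-ball meets $M$. Let $L\subset\mathcal X\setminus A$ be compact. The sets $M_k=\{x\in M:\operatorname{dist}(x,L)>\rho+1/k\}$ increase to $M$. A coupling with displacement at most $\rho+1/k$ gives no mass to $L\times M_k$, so $\mathbb P(M_k)\le1-\widehat{\mathbb P}(L)$. Let $k\to\infty$ and use inner regularity of $\widehat{\mathbb P}$. □

*Proof of Theorem 3.* **Sufficiency.** Theorem 1 and Remark 2 supply (Proj) and (Sel\*) under the respective hypotheses. Under (Proj), $\overline\Phi$ is $\widehat{\mathbb P}$-measurable, because $S\cap\{\overline\Phi>a\}$ is the projection of $\{(\hat x,x)\in S\times\mathcal X:\|\hat x-x\|\le\rho,\ f(x)>a\}$.

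Whenever $\overline\Phi$ is $\widehat{\mathbb P}$-measurable, Lemma 4 gives $\mathbb P(f>a)\le\widehat{\mathbb P}(\overline\Phi>a)$ for every feasible $\mathbb P$. This proves "$\le$" in (D$_\infty$). For "$\ge$", choose a conull Borel $S'\subset S$ on which $\overline\Phi$ is Borel, and apply (Sel\*) for each $\varepsilon>0$ to

$$
\{(\hat x,x)\in S'\times\mathcal X:\|\hat x-x\|\le\rho,\ f(x)>\overline\Phi(\hat x)-\varepsilon\}\ \cup\ ((\mathcal X\setminus S')\times\mathcal X).
$$

**Closed balls can compute projections.** In Euclidean space this was observed by Hyttinen, using a cylinder around a line [13, Example 2.4]; see also [16]. We replace the line by a circle, which makes the construction work in every norm.

Fix a two-dimensional subspace $E\subset\mathcal X$ with an auxiliary inner product. Let $\Delta$ be its Euclidean unit disc, $K$ the boundary circle, and $\widehat{\mathbb P}$ the uniform distribution on $K$. Let $q:\mathcal X\to\mathcal X/E$ be the quotient map and $Q$ the closed ball of radius $1/2$ about zero in $\mathcal X/E$. Define the closed set

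$$
G=\{y\in\mathcal X:\ q(y)\in Q,\ \operatorname{dist}(y,\Delta)=1\}.
$$

For $q(y)\in Q$, put $C_y=\{z\in E:\|y-z\|\le1\}$. This set is compact and convex. Its subset $O_y=\{z\in E:\|y-z\|<1\}$ is nonempty, open in $E$, and dense in $C_y$.

If $y\in G$, then $O_y$ misses $\Delta$. So $C_y\cap\Delta$ is a nonempty convex subset of the circle, and hence a single point $\sigma(y)$. The map $\sigma:G\to K$ has closed graph and takes values in a compact set, so it is continuous.

The map $(\sigma,q):G\to K\times Q$ is onto. Indeed, take $s\in K$ and $u$ with $q(u)\in Q$. Let $z$ minimize $\langle s,\cdot\rangle$ on $C_u$, and put $y=u+s-z$. Then $C_y=C_u+s-z$ contains $s$ and lies in $\{\langle s,\cdot\rangle\ge1\}$. The open set $O_y$ therefore misses $\Delta$. Thus $y\in G$, $\sigma(y)=s$ and $q(y)=q(u)$.

For a closed $H\subset K\times Q$, the set $F=(\sigma,q)^{-1}(H)$ is closed. With $f=\mathbf 1_F$ and $\rho=1$, we obtain

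$$
\overline\Phi=\mathbf 1_{\pi(H)}\quad\text{on }K.\tag{1}
$$

**Necessity.** Let $\aleph_1\le\tau\le\kappa$, and let $(N_\alpha)_{\alpha<\tau}$ be nonempty Borel null subsets of $K$. The quotient $\mathcal X/E$ has density $\kappa$. Riesz's lemma, applied recursively, gives $\tau$ vectors in it of norm $1/4$ at mutual distance at least $1/8$. The closed balls of radius $1/32$ around them lie in $Q$ and are uniformly separated.

Each of these balls has a closed separable subset that is not $\sigma$-compact. By Hurewicz's theorem [11, 7.10], it therefore contains a closed copy $Z_\alpha$ of $\mathbb N^{\mathbb N}$. Every nonempty Borel subset of $K$ is a continuous image of $\mathbb N^{\mathbb N}$, so there are continuous surjections $h_\alpha:Z_\alpha\to N_\alpha$. The set

$$
H=\bigcup_{\alpha<\tau}\{(h_\alpha(z),z):z\in Z_\alpha\}
$$

is closed, and $\pi(H)=\bigcup_\alpha N_\alpha$.

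If $\kappa\ge\operatorname{add}(\mathcal N)$, use the family of Lemma 3(I), transferred to $K$ by (F1). By (1), $\overline\Phi$ is not $\widehat{\mathbb P}$-measurable.

If $\kappa\ge\operatorname{cov}(\mathcal N)$, use $\operatorname{cov}(\mathcal N)$ null sets covering $K$. Then $\overline\Phi=1$ on $K$. Every subunion of the disjoint sets $F_\alpha=F\cap q^{-1}(Z_\alpha)$ is closed. For feasible $\mathbb P$, Lemma 4 gives $\mathbb P(F_\alpha)\le\widehat{\mathbb P}(N_\alpha)=0$. If (Ext) fails, Lemma 3(II) gives $\mathbb P(F)=0$. □

*Proof of Theorem 4.* **Sufficiency.** A coanalytic space is universally measurable in its completion, so all its Borel probabilities are tight. By (F1) and (F2), each measurability hypothesis transfers from $m$ to $\widehat{\mathbb P}$.

Every $B\in\mathscr F\otimes\mathscr F$ is coanalytic, so $\pi(B)$ is $\boldsymbol\Sigma^1_2$. Suppose $\pi(B)=\mathcal X$. By Kondô's theorem [11, 36.14], $B$ contains the coanalytic graph of a map $T$ on $\mathcal X$. For Borel $W$, the sets $S\cap T^{-1}(W)$ and $S\setminus T^{-1}(W)$ are both $\boldsymbol\Sigma^1_2$, hence $\boldsymbol\Delta^1_2$. These observations and Lemma 1(I) prove the "if" statements.

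**Necessity.** Choose a compact $K\subset\mathcal X$ of positive measure without atoms. We claim that every $\boldsymbol\Sigma^1_2$ set $A\subset K$ equals $\pi(B)$ for some Borel $B\subset K\times(\mathcal X\setminus K)$.

Write $A=\pi(C)$ with $C\subset K\times\mathbb N^{\mathbb N}$ coanalytic. The differentiable functions form a complete coanalytic subset of $C[0,1]$ [11, 33.9]. Hence there is a Borel map $u:K\times\mathbb N^{\mathbb N}\to C[0,1]$ with $u^{-1}(\mathcal X)=C$. By adding constant functions, we may arrange that $u(s,z)(0)=e(z)$, where $e$ is a Borel injection into $\mathbb R\setminus\{x(0):x\in K\}$. The map $(s,z)\mapsto(s,u(s,z))$ is then injective, so its image is Borel [11, 15.1]. Intersecting this image with $K\times\mathcal X$ gives the required $B$.

Under (Proj), or under (Dual) by Lemma 1(II), it follows that $A$ is $\widehat{\mathbb P}$-measurable. With (F1), this proves (I).

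For (II), assume (NoGap) and let $A\subset K$ be $\boldsymbol\Delta^1_2$. Take $B_1,B_2$ as above, with projections $A$ and $K\setminus A$. Every coupling $\gamma$ is tight, so $\gamma(B_i)$ is at most the inner measure $\widehat{\mathbb P}_*(\pi(B_i))$. Lemma 1(II), applied to $B_1\cup B_2$, gives

$$
\widehat{\mathbb P}(K)=\sup_\gamma\gamma(B_1\cup B_2)\le\widehat{\mathbb P}_*(A)+\widehat{\mathbb P}_*(K\setminus A).
$$

Hence $A$ is $\widehat{\mathbb P}$-measurable, and (F1) completes the proof. □
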